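# The Bit Complexity of Linear Speedup in Non-Convex Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed stochastic gradient descent (SGD) with $N$ workers needs $N$ times fewer iterations than a single worker. Local updates and gradient compression both aim to keep this *linear iteration speedup* with less communication. For non-convex objectives, the known limits on their savings hold only for restricted algorithms and compressors. We determine, up to constant factors, the smallest error attainable by **any** protocol with $N$ workers, $T$ iterations, $R$ communication rounds and $B$ communicated bits, when the workers have identical data. The result holds once the dimension $d$ exceeds an arbitrarily small fixed power of $T$, times a logarithmic factor. It implies that linear speedup costs $\Theta(d\sqrt{NT})$ bits per worker, for identical and for non-identical data. We also prove a time lower bound for all protocols on every bandwidth-limited undirected network.

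## 1 Introduction

Large models are trained on many workers at once. With $N$ workers and $T$ iterations, synchronous SGD brings the expected squared gradient norm of a smooth non-convex objective down to $O(1/\sqrt{NT})$ [1]. This is a linear iteration speedup, but every worker has to send a $d$-dimensional vector in every iteration.

One remedy is to communicate less often. Local SGD keeps the speedup with $O(N^{3/4}T^{3/4})$ rounds [2]. The VRL-SGD method of Liang et al. [3] needs $O(N^{3/2}T^{1/2})$ rounds, even for non-identical data. Another remedy is to shorten the messages by quantization, sparsification or error feedback [4, 5, 6]. These techniques can be combined, and better ones might exist. This leads to a basic question: *how much communication does linear speedup require?*

Existing lower bounds answer it only for algorithms whose iterates and messages have a prescribed form. An unrestricted bound is hardest to obtain when the data are identical. No worker then holds anything private, and each could solve the problem alone given enough time.

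In this paper, we answer the question with no restriction on the update rule or the encoding. The contributions are as follows.

- We determine the minimax error in the identical case. For fixed smoothness, initial gap and noise level, it is
$$\min\Big\{\frac1{\sqrt T},\ \frac1{\sqrt{NT}}+\frac1R+\Big(\frac d{BT}\Big)^{1/3}\Big\}.$$
The main new result is the lower bound in $B$. It holds with free broadcast, shared randomness and additive Gaussian noise.
- We deduce that linear speedup costs $\Theta(d\sqrt{NT})$ bits per worker. In the worst case, no protocol improves by more than a constant factor on minibatch SGD with $O(1)$ bits per coordinate.
- We prove a time lower bound for arbitrary protocols on networks with given link bandwidths and worker speeds. For identical data, this provides the extension to all compressors and algorithms that Tyurin [13] left open.

## 2 Related Work

Carmon et al. [7] and Arjevani et al. [8] settled the single-machine oracle complexity of finding stationary points. Their hard functions are chains that reveal one direction at a time. We use this idea, and their device of squashing large queries. For convex problems with messages of unlimited size, Woodworth et al. [9] showed that the better of accelerated minibatch and accelerated single-machine SGD is optimal up to logarithms. Our rate has the same two-branch form.

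Huang et al. [10] proved non-convex lower bounds for zero-respecting algorithms, which move only in coordinates already revealed, under adversarially chosen compressors. The work closest to ours is by Tyurin and coauthors. It treats limited upload [11], limited download [12] and general networks [13] with identical data. Our rates have the form that these papers suggest, but their lower bounds assume zero-respecting algorithms that communicate through sparsifiers.

Unrestricted bit lower bounds are known for convex problems with private objectives [14, 15] and for distributed estimation [16, 17, 18]. Estimating a Gaussian mean at the centralized rate takes $\Omega(d)$ bits per worker [17]. We show that a single non-convex function can charge this price $\Omega(\sqrt{NT})$ times. Our analysis of one such charge adapts the Fisher information bound of Barnes, Han and Özgür [18]. We pass to mutual information through a log-Sobolev inequality, as in [19].

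**Table 1.** Communication per worker for linear speedup. The bounds of [12, 13] are expressed as link capacity over the whole run.

| Reference | Bound | Scope |
|---|---|---|
| Local SGD [2] | $O(dN^{3/4}T^{3/4})$ reals | bounded gradients |
| VRL-SGD [3] | $O(dN^{3/2}T^{1/2})$ reals | non-identical data |
| Minibatch SGD | $O(d\sqrt{NT})$ reals | non-identical data |
| Tyurin [12, 13] | $\tilde\Omega(d\sqrt{NT})$ coordinates | zero-respecting, sparsifiers |
| This paper | $\Theta(d\sqrt{NT})$ bits | all protocols |

## 3 Preliminary

### 3.1 Problem definition

The workers seek a point with small gradient for
$$f(x)=\frac1N\sum_{i=1}^Nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .$$
In the *identical case*, all workers have the same loss and distribution.

We use the standard blackboard model. An $(N,T,R,B)$-*protocol* has a shared random seed and runs for $T$ iterations, each with two steps.

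1. Every worker chooses a query point and privately receives one stochastic gradient there.
2. Workers write bits, one at a time, on a blackboard that all can read. The blackboard and the seed determine who writes next and when the step ends.

Queries and bits are arbitrary measurable functions of what the worker has seen. At most $B$ bits are written in total, and at most $R$ iterations contain any writing. Finally, worker 1 outputs a point $\hat x$. This model can simulate a parameter server with a free downlink.

### 3.2 Notations

- $\|\cdot\|$ is the Euclidean or operator norm.
- $c,C$ are positive absolute constants that may change between lines. Subscripts such as $C_\ell$ indicate dependence on a parameter.
- With $L,\Delta,\sigma>0$ as below and $1/0=\infty$, we write
$$\mathcal E_1=\sigma\sqrt{\frac{L\Delta}T},\qquad \mathcal E_N=\frac{\mathcal E_1}{\sqrt N},\qquad \mathcal E_B=\Big(\frac{dL^2\Delta^2\sigma^2}{BT}\Big)^{1/3}.$$

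### 3.3 Assumptions

We use the assumptions of [3], with the initial gap made explicit.

**Assumption 1.**

1. **Smoothness.** Each $\nabla f_i$ is $L$-Lipschitz.
2. **Bounded variance.** Stochastic gradients are unbiased, and $\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(x)\|^2\le\sigma^2$.
3. **Fresh samples.** Each query uses a new independent sample and returns only its gradient.
4. **Initial gap.** $f(0)-\inf f\le\Delta$.

## 4 Algorithm

We first give a simple method that attains the optimal rate, and then explain why it cannot be improved.

### 4.1 Quantized minibatch SGD

The method combines the quantizer of QSGD [4] with the gradient differences of DIANA [5].

Let $\delta^2=L\Delta/T$. For $g\in\mathbb R^d$, put $j=\lfloor\|g\|/\delta\rfloor+1$. Round each coordinate of $\sqrt d\,g/(j\delta)$ to a neighboring integer, randomly and without bias. Call the result $z$, and set $\mathcal Q(g)=j\delta z/\sqrt d$. Then
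$$\mathbb E\,\mathcal Q(g)=g,\qquad \mathbb E\|\mathcal Q(g)-g\|^2\le\tfrac14j^2\delta^2\le\tfrac12(\|g\|^2+\delta^2).\tag{1}$$
Since $\|z\|_1\le2d$, signs and a unary code describe $z$ in $4d$ bits. Another $d$ bits describe $j$, or signal an *overflow* if $j\ge2^d$.

> **Algorithm 1.** Set $x^0=0$, $h_i^{-1}=0$, $\gamma=1/(8L)$ and $k=\lfloor T/R\rfloor$. For $r=0,\dots,R-1$:
>
> 1. Worker $i$ averages $k$ stochastic gradients at $x^r$ to obtain $g_i^r$.
> 2. It sends $m_i^r=\mathcal Q(g_i^r-h_i^{r-1})$, which defines $h_i^r=h_i^{r-1}+m_i^r$.
> 3. The model becomes $x^{r+1}=x^r-\gamma\,\mathcal Q\big(\frac1N\sum_ih_i^r\big)$.
>
> Output a uniformly random one of $x^0,\dots,x^{R-1}$. If an overflow occurs, stop and output $0$.

Each worker writes $5d$ bits per round. With a parameter server in place of the blackboard, it also receives $5d$ bits per round.

### 4.2 Why fewer bits do not suffice

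At linear speedup, the method takes $S\asymp\sqrt{NT}$ steps. Within one step, each worker sees the gradient at a signal-to-noise ratio of about $1/N$. If the gradient is a new random direction, each bit written carries only about $1/N$ bits of information on it. Learning the direction then costs $Nd$ bits.

We therefore want a function that poses $S$ such problems one after another, each of dimension $\Omega(d)$. The usual chains do not give this directly. Separate coordinate blocks leave only $d/S$ dimensions for each direction. A shared block allows queries of norm $\sqrt S$, for which a weak correlation with one direction already reveals the next.

Our function reuses one large block for all $S$ directions. Finding the current direction reveals a short random vector, its *receipt*, in a small separate block. Presenting the receipt lowers the objective and switches the large block to the next direction. Receipts cannot be guessed, so no stage can be skipped. Applying the same device to the receipts themselves makes the extra dimension small.

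## 5 Theoretical Analysis

Let $\mathcal E^*$ be the infimum, over $(N,T,R,B)$-protocols, of the worst-case value of $\mathbb E\|\nabla f(\hat x)\|^2$ over identical instances satisfying Assumption 1.

**Theorem 5.1.** *For every integer $\ell\ge1$ there is a constant $C_\ell$ with the following property. If $d\ge C_\ell T^{1/\ell}\log(2NT)$, then $\mathcal E/C_\ell\le\mathcal E^*\le C\mathcal E$, where*
$$\mathcal E=\min\Big\{L\Delta,\ \ \frac{L\Delta}T+\min\Big\{\mathcal E_1,\ \mathcal E_N+\frac{L\Delta}R+\mathcal E_B\Big\}\Big\}.$$
*The lower bound holds for gradient noise $\mathcal N(0,\sigma^2I/d)$.*

The proof is in Appendix D. Its upper bound uses the next result, which is proved in Appendix C and allows non-identical data.

**Theorem 5.2.** *Suppose Assumption 1 holds, $1\le R\le T$, $d\ge C\log(2NT)$, and*
$$\frac1N\sum_i\|\nabla f_i(0)\|^2\le2NL\Delta.\tag{2}$$
*Then Algorithm 1 writes at most $5dNR$ bits and satisfies*
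$$\mathbb E\|\nabla f(\hat x)\|^2\le C\Big(\frac{L\Delta}R+\frac{\sigma^2R}{NT}\Big).$$

Condition (2) concerns only the starting point. It is automatic in the identical case, because $\|\nabla f(0)\|^2\le2L\Delta$.

**Corollary 5.3.** *Fix $A\ge1$, let $d$ be as in Theorem 5.1, and put $R_*=\sqrt{NTL\Delta}/\sigma$. Suppose $N\ge C_{\ell,A}$ and $C_{\ell,A}\le R_*\le T$. Every protocol with error at most $A\mathcal E_N$ on all identical instances has*
$$R\ge R_*/C_{\ell,A}\qquad\text{and}\qquad B/N\ge dR_*/C_{\ell,A}.$$
*Conversely, Algorithm 1 has error $O(\mathcal E_N)$ with $R\le R_*$ and $B/N\le5dR_*$, also on non-identical instances satisfying (2).*

**Remark 5.4 (The savings do not multiply).** Suppose each worker communicates every $k$ iterations and sends $d/\omega$ bits each time. For fixed $L,\Delta,\sigma$, linear speedup forces $k\omega=O(\sqrt{T/N})$. Local updates and compression thus draw on the same budget.

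**Remark 5.5 (Partial speedup).** One worker needs order $L\Delta\sigma^2/\epsilon^4$ iterations for error $\epsilon^2\le\sigma^2$. Let $s$ lie between a large constant and $\min\{N,\sigma^2/\epsilon^2\}$. By Theorem 5.1, reaching error $O(\epsilon^2)$ in $s$ times fewer iterations costs $\Theta(s\,dL\Delta/\epsilon^2)$ bits, however many workers are available.

We next replace the blackboard by an undirected network on $N$ nodes.

- Node $i$ issues a query at times $0,h_i,2h_i,\dots$ and receives each answer $h_i>0$ later. Routers have $h_i=\infty$, and at least one node is not a router.
- Edge $e$ carries one bit in each direction per consecutive time slot of length $1/\kappa_e$. The bit is chosen at the start of the slot.
- At any instant, deliveries precede new choices. Protocols are otherwise arbitrary, and every node may output a point.

For a set $X$ of nodes, let $\lambda(X)$ be the least capacity of a cut separating two of its members, with $\lambda(X)=\infty$ for singletons. Put $H=L\Delta/\epsilon^2$, $m=\sigma^2/\epsilon^2$ and
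$$\tau_*=\inf\Big\{\tau>0:\ \text{some }X\text{ has }\sum_{i\in X}\lfloor\tau/h_i\rfloor\ge\max\{1,m\}\text{ and }\tau\lambda(X)\ge d\Big\}.$$

**Theorem 5.6.** *Let $K=\lceil\log_22N\rceil$, or $K=2$ if the network is a star. Suppose $H\ge C_\ell K^2$ and $d\ge C_\ell K^2H^{1/\ell}\log(2NH(m+1))$. For every protocol that stops by time*
$$\frac{H\tau_*}{C_\ell K^5},$$
*there is an identical instance satisfying Assumption 1 on which, with probability at least $3/4$, all outputs have gradient norm greater than $\epsilon$.*

The proof is in Appendix E.

**Remark 5.7 (Tightness).** Consider a star whose workers share a computation time $h$ and a bandwidth $\kappa$. Theorem 5.6, Algorithm 1 and single-worker SGD give the optimal time
$$\Theta\big(H\min\{h(1+m),\ h(1+m/N)+d/\kappa\}\big).$$
On a general network, $H\tau_*$ corresponds to minibatch SGD on the best set $X$, with aggregation at the cut rate $\lambda(X)$. We refer to Grace SGD [13] for a bandwidth-aware method, and prove only the lower bound here.

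## 6 Conclusion & Future Work

We determined how workers, iterations, rounds and bits trade off in smooth non-convex optimization with identical data. Linear speedup costs $\Theta(d\sqrt{NT})$ bits per worker, and identical data do not lower this cost.

The results are worst-case statements for one gradient per sample. They do not cover oracles that evaluate a sample at several points, or dimensions polylogarithmic in $T$. We also leave open the correct power of $\log N$ in Theorem 5.6.

## References

[1] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[2] H. Yu, S. Yang, S. Zhu. Parallel restarted SGD with faster convergence and less communication. *AAAI*, 2019.

[3] X. Liang, S. Shen, J. Liu, Z. Pan, E. Chen, Y. Cheng. Variance reduced local SGD with lower communication complexity. arXiv:1912.12844.

[4] D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.

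[5] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269.

[6] P. Richtárik, I. Sokolov, I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

[7] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[8] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[9] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

[10] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[11] A. Tyurin, M. Pozzi, I. Ilin, P. Richtárik. Shadowheart SGD. *NeurIPS*, 2024.

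[12] A. Tyurin. Proving the limited scalability of centralized distributed optimization via a new lower bound construction. Preprint, 2025.

[13] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[14] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[15] D. Alistarh, J. Korhonen. Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.

[16] Y. Zhang, J. Duchi, M. Jordan, M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NeurIPS*, 2013.

[17] M. Braverman, A. Garg, T. Ma, H. Nguyen, D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

[18] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

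[19] E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and inequalities for log-concave priors. *ISIT*, 2019.

[20] C. Mueller, F. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere. *J. Funct. Anal.*, 1982.

[21] R. Gomory, T. C. Hu. Multi-terminal network flows. *J. SIAM*, 1961.

## A Construction of the Hard Function

Fix positive integers $\ell,J,K,p,q$ with $d\ge Kp+2J\ell q$, and put $S=J^\ell$. The function $F:\mathbb R^d\to\mathbb R$ depends on two kinds of hidden vectors, all of norm at most one:

- *directions* $u_{s,l}\in\mathbb R^p$, for stages $1\le s\le S$ and $1\le l\le K$;
- at most $2\ell S$ *receipts* in $\mathbb R^q$, each with an *index* in $\{1,\dots,S\}$.

Let $F_s$ be $F$ with the directions of stages after $s$, and the receipts of index at least $s$, set to zero. Thus $F_{S+1}=F$. The proof below defines when a point *hits* a hidden vector. This relation involves no other hidden vector.

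**Lemma 1.** *There are such a function, smooth in all its arguments, a number $1\le\Lambda\le C^\ell K$ depending only on $\ell$ and $K$, and an absolute constant $c_0>0$, with these properties.*

- *(a) $F(0)-\inf F\le\Lambda S$. The gradient $\nabla F(x)$ is $\Lambda$-Lipschitz in $x$ and in each direction.*
- *(b) A fixed point hits a uniformly random unit direction with probability at most $e^{-c_0p}$. It hits a uniformly random unit receipt with probability at most $e^{-q/(32\Lambda^2)}$.*
- *(c) If all hidden vectors are unit and $\|\nabla F(x)\|\le1$, then $x$ hits a receipt of index $S$.*
- *(d) If $x$ hits neither $u_{s,K}$ nor a receipt of index at least $s$, then $\nabla F(x)=\nabla F_s(x)$.*
- *(e) If $x$ hits none of $u_{s,l},\dots,u_{s,K}$, then setting $u_{s,l+1},\dots,u_{s,K}$ to zero does not change $\nabla F_s(x)$.*

*Proof.* **Step 1: registers.** Fix smooth nondecreasing functions on $\mathbb R$ as follows.

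- $\Phi$ takes values in $[0,20]$. It has $\Phi'\le4$, with $\Phi'=4$ on $[-1,2]$ and $\Phi'=0$ outside $[-2,3]$.
- $\vartheta=0$ on $(-\infty,1]$ and $\vartheta=\pi/2$ on $[2,\infty)$. Put $\chi=\sin^2\vartheta$.
- $\Psi=0$ on $(-\infty,1/2]$ and $\Psi$ is constant on $[3,\infty)$. It has $\Psi'\le1$, with $\Psi'=1$ on $[1,2]$.
- $\varphi(t)=t$ for $t\le1$, $\varphi'\le1$, and $\varphi$ is constant for $t\ge2$.

For $r\ge1$, let $\rho_r(w)=r\varphi(\|w\|/r)\,w/\|w\|$, with $\rho_r(0)=0$. This map is the identity on the ball of radius $r$. It satisfies $\|\rho_r\|\le2r$, $\|D\rho_r\|\le1$ and $\|D^2\rho_r\|\le C$.

A *register* is a block $w$ of coordinates, with a scale $M\ge1$ and a radius $r$. Its *reading* against a hidden vector $v$ is
$$b=\langle\rho_r(w/\sqrt M),v\rangle .$$
The point *hits* $v$ if $b\ge1/2$. A uniform unit vector in $\mathbb R^n$ has first coordinate at least $t>0$ with probability at most $e^{-nt^2/2}$. Hence a fixed point hits it with probability at most $e^{-n/(32r^2)}$.

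Suppose $v$ is unit, a function $W$ depends on $w$ only through $b$, and $\beta=M^{-1}\partial W/\partial b$ lies in $[0,r-1]$. Then
$$\|w-\nabla_wW\|\le1\quad\Longrightarrow\quad b\ge\beta-1.\tag{3}$$
Indeed, $\nabla_wW=\sqrt M\beta\,D\rho_r^\top v$, so the hypothesis gives $\|w/\sqrt M\|\le r$. There $\rho_r$ is the identity, and (3) follows by taking the inner product with $v$.

**Step 2: gadgets.** Call a function *$(M,\Lambda)$-regular* if its value, gradient and Hessian are bounded by $\Lambda M$, $\Lambda\sqrt M$ and $\Lambda$, respectively. In this definition, derivatives are taken jointly in the point and the directions.

An *$(M,\Lambda)$-gadget* is a pair of functions $G\ge0$ and $\Gamma\in[0,1]$ such that:

1. $G$ and $M\Gamma$ are $(M,\Lambda)$-regular.
2. For unit hidden vectors and every $\alpha\in[0,20]$, the inequality $\|x-\nabla_x(G+\alpha M\Gamma)\|\le1$ implies $\Gamma(x)=1$.

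All stages share $K$ registers in $\mathbb R^p$, of scale $1$ and radius $r_0=5+20\|\chi'\|_\infty$. For stage $s$, let $a_l$ be the reading of register $l$ against $u_{s,l}$. With the convention $\chi(a_0)=1$, define
$$G=\sum_{l=1}^K\chi(a_{l-1})\Phi(a_l),\qquad\Gamma=\chi(a_K).\tag{4}$$
Both functions are $(1,CK)$-regular.

The derivative of $G+\alpha\Gamma$ in $a_l$ lies between $\chi(a_{l-1})\Phi'(a_l)$ and $r_0-1$. At a point as in condition 2, (3) therefore gives $a_l\ge-1$. If $\chi(a_{l-1})=1$ and $a_l\le2$, it gives $a_l\ge3$, a contradiction. By induction all $a_l>2$. So (4) is a $(1,CK)$-gadget.

**Step 3: composition.** Let $(G_j,\Gamma_j)$, $j\le J$, be $(M,\Lambda)$-gadgets on the same coordinates $x$, with $\Lambda\ge1$. For $J<j\le2J$, put $G_j=0$ and $\Gamma_j=1$. Let $\Lambda_1=4+(\Lambda+40)\|\chi'\|_\infty$.

Add registers $w_1,\dots,w_{2J}\in\mathbb R^q$, of scale $M$ and radius $r=5+2\Lambda_1$. Let $b_j$ be the reading of $w_j$ against a new receipt $v_j$. Define
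$$\omega_j=(1-\chi(b_j))\prod_{i<j}\chi(b_i),\qquad\Gamma^+=\frac1J\sum_{j>J}\chi(b_j),$$
$$G^+=\sum_{j=1}^{2J}\omega_j\big[G_j(x)+M\Gamma_j(x)\Phi(b_j)\big]+\Lambda_1M\sum_{j=1}^{2J}\Psi(b_j).$$
We claim that $(G^+,\Gamma^+)$ is a $(JM,C\Lambda)$-gadget.

*Condition 1.* The weight $\omega_j$ is the probability that the first zero among independent bits with means $\chi(b_i)$ is in position $j$. The law of these bits is the entrywise square of the unit vector
$$\psi=\bigotimes_i(\cos\vartheta_i,\sin\vartheta_i),\qquad\vartheta_i=\vartheta(b_i).$$
Differentiate along a unit-speed line in $(w_1,\dots,w_{2J})$. The registers are disjoint, so $\sum_i(\dot\vartheta_i^2+|\ddot\vartheta_i|)\le C/M$. Each factor of $\psi$ is orthogonal to its derivative. Consequently, the terms of $\dot\psi$ are mutually orthogonal, as are the mixed terms of $\ddot\psi$. This gives
$$\|\dot\psi\|^2=\sum_i\dot\vartheta_i^2,\qquad\|\ddot\psi\|\le\sum_i|\ddot\vartheta_i|+3\sum_i\dot\vartheta_i^2 .$$
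By Cauchy–Schwarz,
$$\sum_j|\dot\omega_j|\le2\|\dot\psi\|\le\frac C{\sqrt M},\qquad\sum_j|\ddot\omega_j|\le2\|\ddot\psi\|+2\|\dot\psi\|^2\le\frac CM .$$
Each bracket in $G^+$ is $(M,C\Lambda)$-regular, and $\sum_j\omega_j\le1$. By the product rule, the first sum in $G^+$ is $(M,C\Lambda)$-regular. The second sum and $JM\Gamma^+$ each consist of at most $2J$ such functions on disjoint registers. They are therefore $(JM,C\Lambda)$-regular.

*Condition 2.* For $W=G^++\alpha JM\Gamma^+$, we have
$$\beta_j:=\frac1M\frac{\partial W}{\partial b_j}=\omega_j\Gamma_j\Phi'(b_j)+\Lambda_1\Psi'(b_j)+\gamma_j\chi'(b_j),\qquad|\gamma_j|\le\Lambda+40 .$$
The bound on $\gamma_j$ holds because the derivative of the first sum in $\chi(b_j)$ is a difference of two averages of numbers in $[0,(\Lambda+20)M]$. Thus $0\le\beta_j\le r-1$, and $\beta_j\ge4$ whenever $b_j\in[1,2]$.

At a point as in condition 2, (3) shows that $b_j\ge-1$ and $b_j\notin[1,2]$ for all $j$. Suppose some $b_j<1$, and take the first such $j$. Then $\omega_j=1$ and all other weights vanish, so
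$$\nabla_xW=\nabla_x\big(G_j+\Phi(b_j)M\Gamma_j\big).$$
Condition 2 for gadget $j$ gives $\Gamma_j=1$. Hence $\beta_j\ge4$, and (3) gives $b_j\ge3$, a contradiction. So all $b_j>2$, and $\Gamma^+=1$.

**Step 4: the function.** Place the $S$ gadgets (4), in order, at the leaves of a $J$-ary tree of depth $\ell$. Apply Step 3 at every internal vertex. Vertices on the same level share their registers but have their own receipts. This uses $Kp+2J\ell q$ coordinates and at most $2\ell S$ receipts. At each vertex, the index of $v_j$ is the last stage below child number $\min\{j,J\}$.

Let $F(x)=\frac12\|x\|^2-G(x)$, where $G$ belongs to the root. Take $\Lambda\le C^\ell K$ larger than all radii and than one plus the regularity constant of the root. Then (a) follows from regularity, and (b) holds with $c_0=1/(32r_0^2)$. Property (c) is condition 2 at the root with $\alpha=0$. Property (e) is immediate from (4).

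For (d), consider the gadgets on the path from leaf $s$ to the root. We show by induction that, near $x$, passing from $F$ to $F_s$ leaves each $G$ on this path unchanged, and that $\Gamma=0$ both before and after. This holds at the leaf, because $x$ does not hit $u_{s,K}$.

At an internal vertex, let leaf $s$ lie below child $j$. The receipts $v_i$ with $i\ge j$ have index at least $s$. So $\chi(b_i)=\Psi(b_i)=0$ for these $i$, both before and after. Hence $\Gamma^+=0$ and $\omega_i=0$ for $i>j$. The term containing $\Phi(b_j)$ vanishes because $\Gamma_j=0$, and $G_j$ is unchanged by induction. The terms with $i<j$ contain no vector that is set to zero. ∎

## B Reduction to a Single Stage

Draw all hidden vectors independently and uniformly from their unit spheres. Give every worker
$$f(x)=\frac{\Lambda\epsilon^2}LF\Big(\frac{Lx}{\Lambda\epsilon}\Big),\qquad f(x,\xi)=f(x)+\langle\xi,x\rangle,\qquad\xi\sim\mathcal N(0,\sigma^2I/d).$$
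By Lemma 1(a), Assumption 1 holds if $\Lambda^2\epsilon^2S\le L\Delta$.

We work in rescaled units. The oracle then returns $\nabla F$ plus Gaussian noise of variance $\sigma^2/(\epsilon^2d)$ per coordinate. An output *succeeds* if $\|\nabla F\|\le1$ there, which means $\|\nabla f\|\le\epsilon$. Since the instance is random, we may fix the seed and assume that the protocol is deterministic. Outputs count as final queries.

The *staged run* keeps a counter $s$, initially $1$. Whenever queries are issued, we repeatedly increase $s$ while $s\le S$ and one of them hits $u_{s,K}$. We then answer them using $F_s$ in place of $F$.

**Lemma 2.** *When the counter becomes $s$, the directions of stage $s$ are independent of the history and of all other hidden vectors. If at most $Q$ queries are made and $q\ge32\Lambda^2\log(40\ell SQ)$, then*
$$\Pr(\text{some output of the true run succeeds})\le\Pr(\text{the counter reaches }S+1)+\tfrac1{20}.$$

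*Proof.* The run does not involve stage $s$ before the counter reaches $s$. This gives the first claim.

Call a query *lucky* if it hits a receipt whose index is at least the updated counter. The staged run does not involve a receipt until the counter exceeds its index. By Lemma 1(b), a lucky query therefore occurs with probability at most $2\ell SQe^{-q/(32\Lambda^2)}\le1/20$.

Use the same noise in both runs. If no query is lucky, they coincide by Lemma 1(d). By Lemma 1(c), a successful output is lucky unless the counter is $S+1$. ∎

Now fix all hidden vectors except one direction $u$, and put
$$\theta=\Lambda^2\epsilon^2d/\sigma^2 .$$
Consider the answers to $n$ adaptively chosen queries. Let $\mathcal L$ be their likelihood ratio for $u$ against $0$. Let $Z$ be the derivative of their log-likelihood in $u$ along a unit vector. Then
$$\mathbb E_0\mathcal L^2=\mathbb E_u\mathcal L\le e^{n\theta},\qquad\mathbb E_u\log\mathcal L\le\frac{n\theta}2,\qquad\mathbb E_ue^{tZ}\le e^{t^2n\theta/2}.\tag{5}$$
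For one query, these are the usual Gaussian formulas combined with Lemma 1(a). The general case follows by successive conditioning.

**Lemma 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $u$ be a uniform unit direction, with the other hidden vectors fixed. Consider a deterministic blackboard protocol with $N$ workers, $n$ iterations and at most $b$ bits, after which every worker issues one more query. Put $\nu=n\theta$, and suppose*
$$p\ge C_1\log(2N(n+1)),\qquad\nu\le c_1p,\qquad\nu\min\{b/p,N\}\le c_1p.\tag{6}$$
*Then the probability that any query hits $u$ is at most $1/8$.*

*Proof.* **Step 1: the blackboard reveals little.** Let $\Pi$ be the transcript. It takes at most $2^b$ values.

For a fixed transcript $\pi$, run worker $i$ alone, showing it the appropriate prefixes of $\pi$. Let $A_i(\pi)$ be the event that it writes the bits that $\pi$ assigns to it. Let $P_i(\pi,u)$ be the probability of this event. Because the workers have independent noise,
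$$P(\pi\mid u)=\prod_iP_i(\pi,u).$$
Gaussian likelihoods are positive, so each $P_i(\pi,\cdot)$ is either identically zero or everywhere positive. We discard transcripts of probability zero.

Put $\zeta_i=\nabla_u\log P_i(\pi,u)$. Its component along a unit vector is $\mathbb E_u[Z\mid A_i(\pi)]$. By Jensen's inequality and (5),
$$\exp\big(t\,\mathbb E_u[Z\mid A_i(\pi)]\big)\le e^{t^2\nu/2}/P_i(\pi,u).$$
Optimizing over $t$ and the unit vector gives
$$\|\zeta_i\|^2\le2\nu\log\frac1{P_i(\pi,u)}.$$

The protocol can also be run with a different parameter $u^i$ at each worker. Hence $\sum_\pi\prod_iP_i(\pi,u^i)=1$ identically. Differentiating in $u^i$ and $u^j$, and then setting all parameters to $u$, yields $\mathbb E_u\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$. Therefore
$$\mathbb E_u\|\nabla_u\log P(\Pi\mid u)\|^2=\sum_i\mathbb E_u\|\zeta_i\|^2\le2\nu\,\mathbb E_u\log\frac1{P(\Pi\mid u)}\le2\nu b\log2 .$$

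The log-Sobolev inequality on the unit sphere of $\mathbb R^p$ [20] states that every positive $C^1$ function $g$ satisfies
$$\mathbb E\Big[g\log\frac g{\mathbb Eg}\Big]\le\frac1{2(p-1)}\,\mathbb E\,\frac{\|\nabla g\|^2}g .$$
Apply it to $g=P(\pi\mid\cdot)$ and sum over $\pi$. For $p\ge4$, this bounds the mutual information by $I(u;\Pi)\le\nu b/p$.

The middle bound of (5), applied to all $Nn$ answers, also gives $I(u;\Pi)\le N\nu/2$. By (6), we conclude that $I(u;\Pi)\le c_1p$.

**Step 2: no single worker knows much more.** Let $Y_i$ be the answers of worker $i$, and let $\bar P$ be the marginal law of $\Pi$. Define a reference law for $(u,\Pi,Y_i)$ as follows. Draw $u$ and $\Pi\sim\bar P$ independently. Then draw $Y_i$ from the isolated run of worker $i$ with parameter $0$, conditioned on $A_i(\Pi)$.

Under this law, the queries of worker $i$ are independent of $u$. One of them hits $u$ with probability at most $(n+1)e^{-c_0p}$.

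The density of the true law with respect to the reference law is
$$\frac{P(\Pi\mid u)}{\bar P(\Pi)}\cdot\frac{P_i(\Pi,0)}{P_i(\Pi,u)}\cdot\mathcal L_i,$$
where $\mathcal L_i$ is the likelihood ratio of the answers of worker $i$. Put $\eta=c_0/4$. Under the true law, the three factors behave as follows.

- The logarithm of the first has mean $I(u;\Pi)$, and its negative part has mean at most $1$. So the first factor exceeds $e^{\eta p}$ with probability at most $(c_1p+1)/(\eta p)$. It does not depend on $i$.
- The second has mean $\mathbb E\sum_\pi P_i(\pi,0)\prod_{j\ne i}P_j(\pi,u)=1$.
- The third has mean at most $e^\nu$, by the successive conditioning used for (5).

When all three factors are at most $e^{\eta p}$, the density is at most $e^{3\eta p}$. Markov's inequality and a union bound over workers show that a hit has probability at most
$$\frac{c_1p+1}{\eta p}+Ne^{-\eta p}+Ne^{\nu-\eta p}+N(n+1)e^{-\eta p}.$$
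This is at most $1/8$ for $c_1=\eta/20$ and $C_1$ large. ∎

## C Proof of Theorem 5.2

First let the algorithm ignore overflows. Put $v=\sigma^2/k$ and $G_r=\mathbb E\|\nabla f(x^r)\|^2$, and define
$$V_r=\frac1N\sum_i\mathbb E\|h_i^r-\nabla f_i(x^r)\|^2,\qquad D_r=\frac1N\sum_i\mathbb E\|h_i^{r-1}-\nabla f_i(x^r)\|^2 .$$
Given the past, the vectors $h_i^r$ are independent with means $\nabla f_i(x^r)$. By (1),
$$V_r\le v+\tfrac12(D_r+v+\delta^2),\qquad\mathbb E\|x^{r+1}-x^r\|^2\le\tfrac32\gamma^2(G_r+V_r/N+\delta^2).$$
Smoothness and $\gamma=1/(8L)$ give
$$D_{r+1}\le\tfrac32V_r+3L^2\,\mathbb E\|x^{r+1}-x^r\|^2\le\tfrac{19}{12}V_r+\tfrac1{12}(G_r+\delta^2).$$
Substitute this into the bound on $V_r$ and sum over $r<R$:
$$\sum_rV_r\le R(8v+3\delta^2)+3D_0+\tfrac15\sum_rG_r .$$
The update is unbiased, so the descent inequality gives
$$\sum_rG_r\le8L\Delta+\tfrac3{32}\sum_r(G_r+V_r/N+\delta^2).$$
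Combining the last two displays, we obtain
$$\frac1R\sum_rG_r\le C\Big(\frac{L\Delta}R+\frac vN+\delta^2+\frac{D_0}{NR}\Big).$$
This is the claimed bound, since $v\le2\sigma^2R/T$, $\delta^2\le L\Delta/R$ and $D_0\le2NL\Delta$.

It remains to account for overflows. By the same inequalities, the expected squared norms of all inputs to $\mathcal Q$ sum to at most $C(NT)^C(L\Delta+\sigma^2)$. An overflow requires an input of norm at least $(2^d-1)\delta$. The output is then $0$, with error at most $2L\Delta$. By Markov's inequality and $d\ge C\log(2NT)$, overflows add at most $(L\Delta+\sigma^2)/(NT)$ to the expected error. ∎

## D Proof of Theorem 5.1 and Corollary 5.3

**Lower bound.** Let $c$ be a small absolute constant. Let $J$ be the least integer with $S=J^\ell\ge L\Delta/(c\mathcal E)$. Put $\mathcal E_0=L\Delta/S$, so that $2^{-\ell}c\mathcal E\le\mathcal E_0\le c\mathcal E$.

Use the instance of Appendix B with
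$$K=1,\qquad p=\lfloor d/2\rfloor,\qquad\epsilon^2=\mathcal E_0/\Lambda^2,\qquad Q=N(T+1),$$
and the least $q$ allowed by Lemma 2. Since $\mathcal E\ge L\Delta/T$, we have $J\le2(T/c)^{1/\ell}$. The hypothesis on $d$ therefore ensures $2J\ell q\le d/2$.

Charge each iteration, together with its communication, to the counter value used to answer it. Call a stage *cheap* if it is completed within
$$n=\lfloor8T/S\rfloor\ \text{iterations},\qquad8R/S\ \text{rounds},\qquad8B/S\ \text{bits}.$$
A cheap stage uses at most $b$ bits, where $b=0$ if $S>8R$ and $b=\lfloor8B/S\rfloor$ otherwise.

We check (6) for these $n$ and $b$. The first condition follows from the hypothesis on $d$. Since $\theta=\mathcal E_0d/\sigma^2$ and $p\ge d/3$,
$$\frac\nu p\le24\frac{\mathcal E_0^2}{\mathcal E_1^2},\qquad\frac{N\nu}p\le24\frac{\mathcal E_0^2}{\mathcal E_N^2},\qquad\frac{\nu b}{p^2}\le576\frac{\mathcal E_0^3}{\mathcal E_B^3}.$$
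If $\mathcal E\le2L\Delta/T$, then $S>8T$ and $\nu=0$. Otherwise, $\mathcal E\le2\mathcal E_1$, which gives $\nu\le c_1p$. In that case one of the following also holds.

- $\mathcal E\le6\mathcal E_N$, which gives $N\nu\le c_1p$.
- $\mathcal E\le6L\Delta/R$, which gives $S>8R$ and $b=0$.
- $\mathcal E\le6\mathcal E_B$, which gives $\nu b/p\le c_1p$.

So (6) holds in every case, provided $c$ is small enough.

Condition on the history when the counter becomes $s$, and on the other hidden vectors of $F_s$. By Lemma 2, $u_{s,1}$ is still uniform. Continue the protocol for $n$ iterations with all answers taken from $F_s$. If it ends, or would exceed $b$ bits, let it stop writing and query only $0$ afterwards.

This is a protocol as in Lemma 3. Whenever stage $s$ is cheap, one of its queries hits $u_{s,1}$. Hence each stage is cheap with probability at most $1/8$.

If the counter reaches $S+1$, each of the three budgets is exceeded in at most $S/8$ stages. At least $5S/8$ stages are then cheap. By Markov's inequality, this has probability at most $1/5$. By Lemma 2, the output succeeds with probability at most $1/4$. Thus
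$$\mathbb E\|\nabla f(\hat x)\|^2\ge\tfrac34\epsilon^2\ge\mathcal E/C_\ell .$$
Averaging over the seed, some fixed instance satisfies the same bound.

**Upper bound.** Outputting $0$ gives error at most $2L\Delta$. SGD on worker 1 gives error $O(L\Delta/T+\mathcal E_1)$ with no communication [1]. Put
$$a=\frac{L\Delta}T+\mathcal E_N+\frac{L\Delta}R+2\mathcal E_B .$$
If $a>\min\{L\Delta,\mathcal E_1\}$, the better of these two methods has error $O(\mathcal E)$.

Otherwise, run Algorithm 1 on $N'=\lfloor\mathcal E_1^2/a^2\rfloor$ workers for $R'=\lfloor L\Delta/a\rfloor$ rounds. Then $1\le N'\le N$ and $1\le R'\le\min\{R,T\}$. The number of bits is at most
$$5dN'R'\le5B\,\mathcal E_B^3/a^3\le B .$$
By Theorem 5.2, the error is $O(a)=O(\mathcal E)$. ∎

**Proof of Corollary 5.3.** By Theorem 5.1, such a protocol has $\mathcal E\le C_\ell A\mathcal E_N$. Both $L\Delta=R_*\mathcal E_N$ and $\mathcal E_1=\sqrt N\mathcal E_N$ exceed this bound. Hence
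$$L\Delta/R+\mathcal E_B\le C_\ell A\mathcal E_N .$$
The two lower bounds follow, since $\mathcal E_B^3=dNR_*\mathcal E_N^3/B$. For the converse, apply Theorem 5.2 with $R=\lfloor R_*\rfloor$. ∎

## E Proof of Theorem 5.6

Use the instance of Appendix B with
$$J=\lfloor(H/\Lambda^2)^{1/\ell}\rfloor,\qquad p=\lfloor d/(2K)\rfloor,\qquad Q=3NS(m+1),$$
and the least $q$ allowed by Lemma 2. The hypotheses give $J\ge1$, $p\ge d/(3K)$ and $Kp+2J\ell q\le d$. Put
$$\tau_0=\tau_*/2,\qquad\eta=\frac{c_0}{60K\Lambda^2},\qquad\tau=\eta\tau_0 .$$
Since $S\tau\ge H\tau_*/(C_\ell K^5)$, we may assume that all outputs are made at time $S\tau$. We show that, with high probability, every stage lasts longer than $\tau$.

**Step 1: clusters.** By the Gomory–Hu theorem [21], there is a weighted tree on the nodes with two properties. Deleting a tree edge gives a cut of the network whose capacity is the weight of that edge. The minimum cut between two nodes is the least weight on their tree path.

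Contract the tree edges of weight at least $d/\tau_0$, and call the resulting vertices *clusters*. Each cluster $X$ has $\tau_0\lambda(X)\ge d$. Since $\tau_0<\tau_*$, the integer $\sum_{i\in X}\lfloor\tau_0/h_i\rfloor$ is less than $\max\{1,m\}$, and so is at most $m$. Using $\lfloor\eta t\rfloor\le2\eta\lfloor t\rfloor$, we get
$$\sum_{i\in X}\lfloor\tau/h_i\rfloor\le2\eta m.\tag{7}$$
Also $\tau/h_i\le m+1$ for every node, so the whole run makes at most $Q$ queries.

Let $\mathcal A_0$ be the set of all clusters. Let $\mathcal A_l$ consist of the clusters whose deletion from the contracted tree leaves at least four components that meet $\mathcal A_{l-1}$. This rule is monotone, so the sets are nested.

The members of $\mathcal A_l$ have degree at least four in the subtree spanned by $\mathcal A_{l-1}$. All leaves of that subtree lie in $\mathcal A_{l-1}$. Counting leaves gives $|\mathcal A_l|\le|\mathcal A_{l-1}|/2$, and hence $\mathcal A_K=\emptyset$. A star is its own Gomory–Hu tree, and there already $\mathcal A_2=\emptyset$.

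**Step 2: an auxiliary run.** Condition on the history when the counter becomes $s$, including the bits and earlier answers still in transit. Consider the next $\tau$ units of time, or the remaining time if that is shorter.

A *violation* is a query from a cluster outside $\mathcal A_l$ that hits $u_{s,l}$, for some $l$. Since $\mathcal A_K=\emptyset$, the stage cannot end without a violation.

Define an auxiliary run with the counter frozen at $s$. In this run, for every $l$, clusters outside $\mathcal A_{l-1}$ are answered with $u_{s,l}$ set to zero. By Lemma 1(e), it agrees with the staged run up to the first violation. So it suffices to bound the probability of a violation in the auxiliary run.

**Step 3: a small cut.** Fix $l$ and a cluster $X\notin\mathcal A_l$. Condition on all hidden vectors except $u=u_{s,l}$. Let $U$ consist of $X$ and those components of the tree minus $X$ that do not meet $\mathcal A_{l-1}$.

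At most three components remain outside $U$. The cut around $U$ therefore has capacity at most $3d/\tau_0$, and at most $3\eta d$ new bits enter $U$ during the window. Inside $U$, only $X$ can receive answers that depend on $u$. By (7), it receives at most $2\eta m$ of them.

Fix a string of incoming bits, and run $U$ in isolation with that string. With $u$ replaced by $0$ in the answers, the queries are independent of $u$. One of them then hits $u$ with probability at most $Qe^{-c_0p}$. By (5), the likelihood ratio for $u$ against $0$ has second moment at most
$$e^{2\eta m\theta}=e^{2\eta\Lambda^2d}.$$
Apply Cauchy–Schwarz and sum over the possible incoming strings. The probability that $X$ hits $u$ is at most
$$2^{3\eta d}\big(e^{2\eta\Lambda^2d}\,Q\,e^{-c_0p}\big)^{1/2}\le\sqrt Q\,e^{-c_0p/4}.$$

Finally, sum over the at most $SKN$ choices of $s$, $l$ and $X$. By the hypothesis on $d$, the total is at most $1/5$. So the counter reaches $S+1$ by time $S\tau$ with probability at most $1/5$. By Lemma 2, some output succeeds with probability at most $1/4$. Averaging over the seed and fixing a suitable instance completes the proof. ∎
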